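\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\defi}{\stackrel{\mathrm{\scriptscriptstyle def}}{=}}
\newcommand{\toproof}[1]{{\normalfont[\hyperlink{pf:#1}{$\downarrow$}]}}
\newcommand{\proofhere}[1]{\hypertarget{pf:#1}{}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Curvature-Dependent\\ Lower Bound for Frank--Wolfe}
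\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a $p$-uniformly convex set, the Frank--Wolfe algorithm with exact line search or short steps minimizes a smooth strongly convex function at the rate $\bigo{T^{-p/(p-1)}}$. Halbey, Roux and Pokutta showed that a projection problem on the $\ell_p$ ball attains this rate for every $p\ge3$, and they determined the asymptotic constant. We give a short elementary proof of their theorem, with the same instance and the same constant. The key observation is that the iterates cannot leave a strip bounded by two explicit curves. The proof needs no implicit function theorem, no derivative of the iteration map, and no separate treatment of $p=3$.
\end{abstract}

\section{Introduction}

The Frank--Wolfe (FW) algorithm \citep{frank1956} addresses the problem
\[
  \min_{x\in\cC}f(x),
\]
where $f$ is smooth and convex and $\cC\subset\R^d$ is compact and convex. In each iteration it calls a Linear Minimization Oracle (LMO) for $\cC$ and moves toward the answer.

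Curvature of $\cC$ makes the method faster. If $f$ is strongly convex and $\cC$ is $p$-uniformly convex, the error after $T$ iterations is $\bigo{T^{-p/(p-1)}}$ \citep{kerdreux2021}. \citet[Theorem~4]{halbey2026b} proved that this exponent is optimal for $p\ge3$ by computing the exact asymptotics of a trajectory on the $\ell_p$ ball. Most of their proof serves to keep that trajectory near an implicitly defined curve. This is delicate at $p=3$, where the attraction to the curve vanishes to leading order.

We replace the curve by an explicit strip. One edge consists of the points at which a FW step preserves the absolute slope of the residual $x^*-x$. The other edge is where these steps land. A single integral estimate shows that the strip is invariant, and the strip is thin enough to determine the asymptotic constant. The two proofs are compared at the end of Section~\ref{sec:lower}.

\paragraph{Contributions.}
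\begin{itemize}
  \item We reprove the theorem of \citet{halbey2026b} for all $p\ge3$ by one argument (Theorem~\ref{thm:main}). It covers an explicit region of starting points, which includes theirs, and gives an explicit lower bound at every iteration.
  \item As a by-product, we show that for $2\le p<3$ the same strip still contains a trajectory, which obeys the same asymptotic formula (Theorem~\ref{thm:ext}).
\end{itemize}

\paragraph{Related work.}
Table~\ref{tab:rates} lists the results closest to this paper.

\emph{Upper bounds.}
The general rate of FW is $\bigo{1/T}$ \citep{frank1956,jaggi2013}. \citet{garber2015} improved it to $\bigo{1/T^2}$ for strongly convex objectives on strongly convex sets, and \citet{kerdreux2021} treated uniformly convex sets.

\emph{Lower bounds.}
On the Euclidean ball, \citet{halbey2026a} obtained $\Omega(1/T^2)$ for each finite horizon by running the dynamics backward inside a thin band. \citet[Theorem~A.4]{pokutta2026a} showed that infinite slow trajectories exist on that instance. The result for $p\ge3$ was announced by \citet{zimmer2026} and proved by \citet{halbey2026b}. According to \citet{pokutta2026b}, a further work of Pokutta, cited there as 2026e, gives one initialization for all horizons on the Euclidean ball (its Theorem~1) and trajectories of order $T^{-p/(p-1)}$ on planar $\ell_p$ balls (its Theorem~5). We know that work only from this description. We therefore cannot compare proofs with it, and we claim no priority for the range $p<3$.

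\emph{Adjacent settings.}
Lower bounds for general LMO methods are proved by \citet{grimmer2026} and \citet{pokutta2026a,pokutta2026b}. Their instances have a dimension that grows with the horizon, whereas we study one trajectory in a fixed dimension.

\begin{table}[t]
\centering
\caption{Rates of FW with exact line search or short steps for smooth strongly convex objectives.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Work & $\cC$ & Result\\
\midrule
\citet{kerdreux2021} & $p$-uniformly convex & $\bigo{T^{-p/(p-1)}}$\\
\citet{halbey2026a} & $\ell_2$ ball & $\Omega(T^{-2})$\\
\citet{halbey2026b} & $\ell_p$ ball, $p\ge3$ & asymptotics \eqref{eq:rate}\\
\midrule
Theorem~\ref{thm:main} & $\ell_p$ ball, $p\ge3$ & \eqref{eq:rate} from every point of a strip\\
Theorem~\ref{thm:ext} & $\ell_p$ ball, $2\le p<3$ & \eqref{eq:rate} from some point of the strip\\
\bottomrule
\end{tabular}
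\end{table}

\paragraph{Preliminaries.}
Throughout, $d\ge2$, $p\ge2$ and $q\defi p/(p-1)$, so that $q-1=q/p=1/(p-1)$. We write $\norm{\cdot}$ for the Euclidean norm and $B_p$ for the unit $\ell_p$ ball of $\R^d$. The notation $A\sim B$ means $A/B\to1$.

\begin{definition}[Uniformly convex set, \citealp{kerdreux2021}]
A closed set $\cC$ is \emph{$p$-uniformly convex} if there is $\alpha>0$ such that $\eta x+(1-\eta)y+\eta(1-\eta)\alpha\norm{x-y}^pz\in\cC$ whenever $x,y\in\cC$, $\eta\in[0,1]$ and $\norm z\le1$.
\end{definition}

It is classical that $B_p$ has this property. Indeed, the inequality of \citet{clarkson1936} states that $\norm{\frac{x+y}2}_p^p+\norm{\frac{x-y}2}_p^p\le1$ for $x,y\in B_p$. For $\eta\le\frac12$, the point $\eta x+(1-\eta)y=2\eta\frac{x+y}2+(1-2\eta)y$ therefore has $\ell_p$ norm at most $1-\frac{2\eta}{p}\norm{\frac{x-y}2}_p^p$. The claim follows by symmetry in $x,y$ and equivalence of norms.

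\section{Lower bound for uniformly convex sets}\label{sec:lower}

We keep the instance of \citet{halbey2026b},
\begin{equation}\label{eq:model}
  \min_{x\in B_p}\ f(x)\defi\norm{x-e_1}^2 .
\end{equation}
The objective is $2$-smooth and $2$-strongly convex, with minimizer $x^*=e_1$ and $f(x^*)=0$. FW with exact line search computes
\[
  v_t\in\argmin_{v\in B_p}\ip{\nabla f(x_t),v},
  \qquad
  x_{t+1}=\argmin_{x\in[x_t,v_t]}f(x).
\]
The short step with $L=2$ minimizes a quadratic upper model that equals $f$ here, so it produces the same iterates.

We say that $x$ has \emph{coordinates} $(u,\rho)$, where $u,\rho>0$, if
\[
  x=(1-u)e_1\pm u\rho\,e_2 .
\]
Thus $\rho$ is the absolute slope of the residual $e_1-x$, and $f(x)=u^2(1+\rho^2)$. At such a point $-\nabla f(x)=2u(e_1\mp\rho e_2)$. By the equality case of H\"older's inequality, the unique answer of the LMO is
\begin{equation}\label{eq:lmo}
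  v=(1-a(\rho))e_1\mp b(\rho)e_2,
  \qquad
  a(s)\defi1-\frac1{(1+s^q)^{1/p}},
  \qquad
  b(s)\defi\frac{s^{q-1}}{(1+s^q)^{1/p}} .
\end{equation}
The line search then drops a perpendicular from $e_1$ onto the line through $x$ and $v$.

\begin{lemma}\label{lem:step}\toproof{step}
If $x\in B_p$ has coordinates $(u,\rho)$, then the next iterate is $(1-u_+)e_1\mp u_+\rho_+e_2$, where $\rho_+$ and $u_+$ are determined by
\begin{equation}\label{eq:step}
  (1-\rho\rho_+)\,u\;=\;a(\rho)+\rho_+b(\rho)\;=\;(1+\rho_+^2)\,u_+ .
\end{equation}
\end{lemma}

\subsection{Construction of the invariant strip}

Put $H(s)\defi a(s)+s\,b(s)$. For a step with $\rho_+=\rho$, equation \eqref{eq:step} reads $(1-\rho^2)u=H(\rho)=(1+\rho^2)u_+$. We take the region between these two curves:
\begin{equation}\label{eq:strip}
  S\defi\Bigl\{(u,\rho):\ 0<\rho\le\tfrac1{100},\quad (1-\rho^2)\,u\le H(\rho)\le(1+\rho^2)\,u\Bigr\}.
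\end{equation}
For example, $S$ contains the coordinates of
\begin{equation}\label{eq:start}
  x_0=(1-u_0)e_1+u_0\rho_0e_2,\qquad \rho_0=\tfrac1{100},\quad u_0=H(\rho_0).
\end{equation}

Two elementary facts about $a$ and $b$ drive the proof. First, differentiating \eqref{eq:lmo} gives, for $s>0$,
\begin{equation}\label{eq:deriv}
  a'(s)=s\,b'(s)=\frac{b(s)}{(p-1)(1+s^q)} .
\end{equation}
In particular, $a$, $b$ and $H$ are positive and increasing. Second, the ratio $a(s)/(s\,b(s))=((1+s^q)^{1/p}-1)/s^q$ is at most $1/p$ by Bernoulli's inequality, and it tends to $1/p$ as $s\downarrow0$. Hence
\begin{equation}\label{eq:H}
  H(s)\le\tfrac32\,s\,b(s),
  \qquad
  H(s)\sim\tfrac{p+1}p\,s^q\quad\text{as }s\downarrow0 .
\end{equation}
Since $b\le1$, this gives $0<u<1$ on $S$. Every point with coordinates in $S$ is therefore feasible, because $\norm x_p\le\norm x_1=1-u+u\rho\le1$.

\begin{proposition}\label{prop:inv}\toproof{inv}
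Let $p\ge3$. If $(u,\rho)\in S$, then $(u_+,\rho_+)\in S$.
\end{proposition}

The idea is as follows. The slacks of the two inequalities for $H(\rho)$ in \eqref{eq:strip} add up to $2u\rho^2$, which we regard as the width of the strip. A step turns the old left slack into the new right slack, multiplying it by a nonnegative factor of at most $\frac2{p-1}\cdot\frac1{1+\rho_+^q}$. Meanwhile the width is multiplied by at least $1-8\rho^2$. For $p\ge3$ we have $\frac2{p-1}\le1$ and $q\le\frac32$, so the slack shrinks faster than the width.

\subsection{Deriving the lower bound}

Along a trajectory in $S$ we have $u_t\sim\frac{p+1}p\rho_t^q$, and each step reduces $u_t$ by a fraction asymptotic to $2\rho_t^2$. The increments of $u_t^{-2/q}$ thus converge, and summing them gives the theorem.

\begin{theorem}\label{thm:main}\toproof{main}
Let $p\ge3$ and $d\ge2$. Apply FW with exact line search or short steps to the smooth strongly convex function $f$ on the $p$-uniformly convex set $B_p$ in \eqref{eq:model}. Start at \eqref{eq:start}, or at any other point with coordinates $(u_0,\rho_0)\in S$. Then
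\begin{equation}\label{eq:rate}
  f(x_T)-f(x^*)\;\sim\;\left(\frac{p+1}p\right)^2\left(\frac p{4(p-1)}\right)^{p/(p-1)}T^{-p/(p-1)}
  \qquad\text{as }T\to\infty .
\end{equation}
Moreover, $f(x_T)-f(x^*)\ge\frac12\,(7T+\rho_0^{-2})^{-p/(p-1)}$ for every $T\ge0$.
\end{theorem}

This contains Theorem~4 of \citet{halbey2026b}. It also applies to their initialization, which lies in the strip (Remark~\ref{rem:init}).

Several ingredients come from that paper: the instance, the coordinate $u$, the update of the slope (their Corollary~8, in a different form), and the final summation of a negative power of the error. Both \citet{halbey2026a} and \citet{halbey2026b} confine the iterates to a thin region, and the former already use monotonicity, of the contraction factors, to single out slow trajectories.

The simplification comes from the choice of the region. \citet{halbey2026b} expand a rescaled iteration map and both of its partial derivatives (Lemma~9). They then construct and expand a curve of fixed points (Proposition~10) and prove contraction toward it, with a higher-order computation at $p=3$ (Lemma~12). Finally, they show that the iterates keep up with the curve as it drifts (Proposition~13). Proposition~\ref{prop:inv} replaces these four steps. Since the edges of $S$ come from the exact update \eqref{eq:step}, the slacks obey exact identities, and the invariance proof has no remainder terms to track.

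\section{Extension to \texorpdfstring{$2\le p<3$}{2 <= p < 3}}\label{sec:ext}

This section is not needed for Theorem~\ref{thm:main}. For $p<3$ the factor $\frac2{p-1}$ exceeds one, and the strip is no longer invariant. Instead, near the optimum a step stretches each arc that crosses the strip over its full width. The standard shooting argument with nested intervals then yields a trajectory that never leaves.

\begin{theorem}\label{thm:ext}\toproof{ext}
Let $2\le p<3$ and $d\ge2$. For every sufficiently small $\rho_0>0$ there is $u_0$ with $(u_0,\rho_0)\in S$ such that both conclusions of Theorem~\ref{thm:main} hold from this starting point.
\end{theorem}

For $p=2$, formula \eqref{eq:rate} says that $r_T\defi\norm{x_T-x^*}\sim\frac3{4T}$. This agrees with the contraction factor $1-\frac43r_T+\bigo{r_T^2}$ found by \citet{halbey2026a}.

\section{Conclusion}

The slow convergence of FW on $\ell_p$ balls follows from the identity \eqref{eq:step} and the strip that it defines. The threshold $p=3$ is the point at which the factor $\frac2{p-1}$ equals one. For $p\ge3$ every trajectory that starts in the strip stays there, and for $2\le p<3$ some trajectory does.

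\paragraph{Open questions.}
Our argument says nothing about trajectories that do not eventually stay in $S$. In particular, it does not decide whether the constant in \eqref{eq:rate} is the worst one over all initializations of \eqref{eq:model}. It also relies on the orthogonality produced by the line search, so open-loop step sizes would require another idea.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]\proofhere{step}
By symmetry we may take the upper signs, and we work in the plane spanned by $e_1,e_2$. The first equation in \eqref{eq:step} has the unique solution $\rho_+=(u-a(\rho))/(b(\rho)+u\rho)$. Let $c$ be the common value of its two sides. The equation says that the distinct points
\[
  y\defi e_1-x=(u,-u\rho)
  \qquad\text{and}\qquad
  z\defi e_1-v=(a(\rho),b(\rho))
\]
both lie on the line $\{w:w_1+\rho_+w_2=c\}$. The point of least norm on this line is $\frac c{1+\rho_+^2}(1,\rho_+)=u_+(1,\rho_+)$. It equals $y+\gamma(z-y)$ with
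\[
  \gamma=\frac{\norm y^2-\ip{y,z}}{\norm y^2+\norm z^2-2\ip{y,z}} .
\]
Since $e_1\in B_p$, the optimality of $v$ gives $\ip{y,z}=\frac12\ip{\nabla f(x),v-e_1}\le0$. Hence $\gamma\in[0,1]$, and $u_+(1,\rho_+)$ is the residual of the next iterate.
\end{proof}

\begin{lemma}\label{lem:slack}
Let $p\ge2$ and $(u,\rho)\in S$. Then
\begin{gather}
  (\rho-\rho_+)\bigl(b(\rho)+u\rho\bigr)=H(\rho)-(1-\rho^2)u\ \in\ [0,\,2u\rho^2],\label{eq:old}\\
  (1-3\rho^2)\rho\le\rho_+\le\rho,\qquad (1-2\rho^2)u\le u_+\le u,\label{eq:slow}\\
  (1+\rho_+^2)u_+-H(\rho_+)=\int_{\rho_+}^{\rho}(s+\rho_+)\,b'(s)\,ds.\label{eq:new}
\end{gather}
\end{lemma}

\begin{proof}
The identity in \eqref{eq:old} rearranges the first equation in \eqref{eq:step}, and the inclusion is the definition of $S$.

By \eqref{eq:strip} and \eqref{eq:H}, $u\le H(\rho)+u\rho^2\le\frac32\rho\,(b(\rho)+u\rho)$. So \eqref{eq:old} gives $0\le\rho-\rho_+\le3\rho^3$. It follows that $u_+/u=(1-\rho\rho_+)/(1+\rho_+^2)$ lies between $(1-\rho^2)/(1+\rho^2)\ge1-2\rho^2$ and $1$. This proves \eqref{eq:slow}.

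By the second equation in \eqref{eq:step}, the left side of \eqref{eq:new} is the increment of $s\mapsto a(s)+\rho_+b(s)$ from $\rho_+$ to $\rho$. By \eqref{eq:deriv}, this function has derivative $(s+\rho_+)b'(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]\proofhere{inv}
By \eqref{eq:slow}, $0<\rho_+\le\frac1{100}$. Let $\Delta$ be the quantity in \eqref{eq:new}. We must show that $0\le\Delta\le2u_+\rho_+^2$.

Since $p\ge3$ and $b$ is increasing, \eqref{eq:deriv} gives, for $s\in[\rho_+,\rho]$,
\[
  0\le(s+\rho_+)\,b'(s)\le2s\,b'(s)\le\frac{b(\rho)}{1+\rho_+^q}.
\]
Moreover $\rho_+^q\ge\rho_+^{3/2}\ge10\rho_+^2\ge9\rho^2$, because $q\le\frac32$ and $0.99\rho\le\rho_+\le\frac1{100}$. Therefore
\[
  0\le\Delta
  \le\frac{(\rho-\rho_+)\,b(\rho)}{1+9\rho^2}
  \le\frac{2u\rho^2}{1+9\rho^2}
  \le2u\rho^2(1-8\rho^2)
  \le2u_+\rho_+^2 .
\]
The last three inequalities use, in order, \eqref{eq:old}, the bound $72\rho^2\le1$, and \eqref{eq:slow} together with $(1-2\rho^2)(1-3\rho^2)^2\ge1-8\rho^2$.
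\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\proofhere{main}
By Lemma~\ref{lem:step} and Proposition~\ref{prop:inv}, every $x_t$ has coordinates $(u_t,\rho_t)\in S$. The rest of the proof uses only this fact and $p\ge2$.

By \eqref{eq:slow}, $\rho_t$ decreases to a limit $\bar\rho\ge0$. If $\bar\rho>0$, then \eqref{eq:step} gives $u_{t+1}\le u_t/(1+\bar\rho^2)$, so $u_t\to0$. This contradicts $2u_t\ge H(\rho_t)\ge H(\bar\rho)>0$. Hence $\rho_t\to0$, and $\rho_{t+1}\sim\rho_t$ by \eqref{eq:slow}. Now \eqref{eq:strip}, \eqref{eq:H} and \eqref{eq:step} yield
\[
  u_t\sim H(\rho_t)\sim\frac{p+1}p\,\rho_t^q,
  \qquad
  \frac{u_t}{u_{t+1}}=\frac{1+\rho_{t+1}^2}{1-\rho_t\rho_{t+1}}=1+(2+o(1))\rho_t^2 .
\]
Consequently,
\[
  u_{t+1}^{-2/q}-u_t^{-2/q}
  =u_t^{-2/q}\Bigl(\bigl(u_t/u_{t+1}\bigr)^{2/q}-1\Bigr)
  \sim\frac4q\,\rho_t^2\,u_t^{-2/q}
  \longrightarrow\frac4q\left(\frac p{p+1}\right)^{2/q}.
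\]
Summing over $t<T$ and raising to the power $-q$ gives
\[
  f(x_T)=u_T^2(1+\rho_T^2)\sim u_T^2\sim\left(\frac{p+1}p\right)^2\left(\frac q{4T}\right)^q,
\]
which is \eqref{eq:rate}.

For the explicit bound, \eqref{eq:slow} gives $\rho_{t+1}^{-2}\le\rho_t^{-2}/(1-6\rho_t^2)\le\rho_t^{-2}+7$. Using \eqref{eq:strip} and $H(s)\ge s\,b(s)$, we conclude that
\[
  f(x_T)\ge\frac{H(\rho_T)^2}{1+\rho_T^2}
  \ge\frac{\rho_T^{2q}}{(1+\rho_T^2)(1+\rho_T^q)^{2/p}}
  \ge\frac12\,\rho_T^{2q}
  \ge\frac12\,(7T+\rho_0^{-2})^{-q}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. What follows concerns the two supplementary claims.

\begin{remark}\label{rem:init}
The starting point of \citet{halbey2026b} has coordinates $u$ and $\rho=(C_p+D_pu)u^{1/q}$, where $u$ is sufficiently small, $C_p^q=\frac p{p+1}$ and $qD_p/C_p=k\defi\frac{3p+1}{2(p+1)^2}$. Put $m\defi\frac{p+1}p\rho^q$, so that $m=u+ku^2+\bigo{u^3}$. Taylor's formula gives
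\[
  H(\rho)=1-(1-\rho^q)(1+\rho^q)^{-1/p}=m-km^2+\bigo{m^3}=u+\bigo{u^3}.
\]
Since $u^2=o(\rho^2)$, we have $|H(\rho)-u|\le u\rho^2$, and hence $(u,\rho)\in S$, for all small $u$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]\proofhere{ext}
By the proof of Theorem~\ref{thm:main}, it suffices to find a trajectory that stays in $S$. Define
\[
  \xi\defi\frac{(1+\rho^2)u-H(\rho)}{2u\rho^2}.
\]
For $u>0$ and $0<\rho\le\frac1{100}$, we have $(u,\rho)\in S$ if and only if $\xi\in[0,1]$. On $S$, the identities \eqref{eq:old} and \eqref{eq:new} and the mean value theorem give
\[
  \xi_+=\Lambda\,(1-\xi),
  \qquad
  \Lambda=\frac{u\rho^2}{u_+\rho_+^2}\cdot\frac{(s+\rho_+)\,b'(s)}{b(\rho)+u\rho}
  \quad\text{for some }s\in[\rho_+,\rho].
\]
Let $\rho\to0$. Uniformly on $S$, we have $u_+\sim u$ and $s\sim\rho_+\sim\rho$ by \eqref{eq:slow}. Further, $s\,b'(s)\sim\rho^{q-1}/(p-1)$ by \eqref{eq:deriv}, and $b(\rho)+u\rho\sim\rho^{q-1}$ because $u=\bigo{\rho^q}$. Thus $\Lambda\to\frac2{p-1}>1$. Fix any $\rho_0\le\frac1{100}$ so small that $\Lambda\ge1$ on $S\cap\{\rho\le\rho_0\}$.

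Regard the iterates as functions of $u_0$. We construct compact intervals $I_0\supseteq I_1\supseteq\cdots$ such that, on $I_t$, the pair $(u_t,\rho_t)$ is continuous, lies in $S\cap\{\rho\le\rho_0\}$, and $\xi_t$ takes both values $0$ and $1$. The interval $I_0=\{u_0:(u_0,\rho_0)\in S\}$ qualifies.

Given $I_t$, the pair $(u_{t+1},\rho_{t+1})$ is continuous and positive on $I_t$, with $\rho_{t+1}\le\rho_0$, by \eqref{eq:step} and \eqref{eq:slow}. The continuous function $\xi_{t+1}$ vanishes where $\xi_t=1$ and is at least $1$ where $\xi_t=0$. So the compact subsets $\{\xi_{t+1}=0\}$ and $\{\xi_{t+1}=1\}$ of $I_t$ are nonempty. Choose one point from each at minimal distance, and let $I_{t+1}$ be the closed interval between them. By the intermediate value theorem, $\xi_{t+1}\in[0,1]$ on $I_{t+1}$, which completes the induction.

Any $u_0$ in the nonempty set $\bigcap_tI_t$ gives a trajectory that stays in $S$.
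\end{proof}

\end{document}
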